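\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{Combining Observational and Experimental Data:\\
A Short Proof of the Efficiency Gain\\ Using One Recentered Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small experiment identifies a causal effect, and a large confounded dataset from the same population can sharpen the estimate. \citet{gui} quantifies this gain in a linear model by multiplying out the GMM variance formula and inverting the result in blocks. I give a proof that needs neither step. Assignment to the experimental or observational group acts as a second randomization of the treatment. The two randomizations add up to one instrument, and the theorem reduces to the variance of that instrument. The proof uses only the elementary limit theorems, and it applies equally to vectors of treatments and covariates.
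\end{abstract}

\section{Introduction}

Online platforms typically randomize a price or a ranking for a few users and leave everyone else to an algorithm. The experimental data identify the causal effect but are scarce. The remaining data are plentiful but confounded, and the inputs to the algorithm cannot serve as ordinary instruments because they may be related to the outcome through other channels.

\citet{gui} shows that such an input $Z$ is useful nonetheless. Suppose that its first-stage coefficient in the observational group $O$ is $\gamma$, that this group makes up a share $\pi_O$ of the data, and that the experimental group $E$ has $n_E$ units. His Theorem 1 states that, with error variance $\sigma^2$, efficient GMM estimates the effect of the treatment $X$ with asymptotic variance
$$
\frac{\sigma^2}{n_E}\left[\Var(X\mid E)+\pi_O\Var(\gamma Z\mid O)\right]^{-1}.
$$

This paper gives a simpler proof of that theorem. A user with covariate $Z$ has predicted treatment $\gamma Z$ in one group and $0$ in the other, and the group is chosen by a coin flip. The coin therefore creates exogenous variation in the treatment, just as the experiment does. The two terms in the bracket come from these two sources of variation, and they add because the sources are orthogonal. Once the treatment is recentered accordingly, the first-order conditions of GMM are diagonal in the limit, and the theorem is their first row.

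Section 2 discusses earlier work and Section 3 describes the model. Section 4 constructs the instrument and defines the estimator. Section 5 states the theorem, Section 6 extends it, and Section 7 closes the paper. The argument itself consists of Lemma \ref{lem:S} and Appendix \ref{app:main}.

\section{Literature Review}

The theorem is due to \citet{gui}, and the only earlier proof I know is in his Appendix A.4. It quotes the GMM variance formula of \citet{hansen}, forms the $3\times3$ covariance matrix $\Omega$ and the $3\times2$ Jacobian $\Gamma$ of the moments, and multiplies out $\Gamma'\Omega^{-1}\Gamma$. It then applies block inversion, specializes to scalars, and simplifies a difference of two inverses. The equality of the covariate distributions is used to simplify the formula at the last step. My proof uses that equality at the first step, to choose coordinates. As a result there is no matrix product to multiply out and no block inverse to simplify, and the general variance formula is not needed.

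Gui also describes a weighting procedure that averages the experimental estimate with an uncorrelated, bias-corrected IV estimate. This procedure anticipates the split into two sources of information. To deduce the theorem from it, one would still have to compute the variance of the corrected ratio and show that the average is asymptotically equivalent to GMM. I work with the GMM estimator directly.

My instrument draws on two existing ideas. The first is to use the interaction of a baseline covariate with a random assignment as an instrument, as in the mediation analyses of \citet{tenhave}, \citet{dunn}, and \citet{small}. The second is to subtract from a predicted treatment its expectation over the random assignment. This is the recentering of \citet{bh23}, whose efficiency is studied by \citet{bh26}. The change of coordinates is the partialling-out of \citet{fw}, and reading homoscedastic GMM as a projection on the instruments is standard \citep[Chapters 5 and 8]{wooldridge}. I use no theorem from these works. My contribution is to write down the recentered instrument for Gui's design and to show that it replaces the matrix calculation.

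\section{Setup}

I use Gui's model. Units $i=1,\dots,N$ are independent and identically distributed. Unit $i$ belongs to a group $G_i\in\{E,O\}$, where group $g$ has probability $\pi_g>0$ and sample size $n_g$. Write $D_i=I(G_i=O)$. The outcome is
\begin{equation}
Y_i=\beta_1X_i+\beta_2Z_i+U_i,
\end{equation}
and the target is $\beta_1$. The unobserved $U_i$ may be correlated with $Z_i$.

In the experimental group, $X_i$ is independent of $(Z_i,U_i)$. In the observational group it may be endogenous. There, $\gamma$ denotes the coefficient in the linear projection of $X_i$ on $Z_i$, so that
\begin{equation}\label{eq:first}
V_i\equiv X_i-\gamma Z_i\qquad\text{satisfies}\qquad\E[D_iZ_iV_i]=0.
\end{equation}

\subsection{Assumptions}

As in \citet{gui}, all variables are centered: $X_i$, $Z_i$, and $U_i$ have mean zero in each group. They have finite variances, and $\Var(X_i\mid G_i=E)$ and $\Var(Z_i)$ are positive. Gui's first assumption says that the two groups come from one population.

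\begin{assumption}[Common Population]\label{as:pop}
$G_i$ is independent of $(Z_i,U_i)$.
\end{assumption}

\section{Estimation Strategy}

\subsection{Intuition}

Since $D_iX_i=D_i\gamma Z_i+D_iV_i$, the treatment splits as
\begin{equation}\label{eq:split}
X_i=\underbrace{(1-D_i)X_i}_{\text{random treatment}}
+\underbrace{(D_i-\pi_O)\gamma Z_i}_{\text{random group}}
+\;\pi_O\gamma Z_i+D_iV_i.
\end{equation}
The third term is collinear with the covariate, and the fourth may be confounded. The usable variation is the sum of the first two:
$$
S_i\equiv(1-D_i)X_i+(D_i-\pi_O)\gamma Z_i.
$$

\begin{lemma}\label{lem:S}
Under Assumption \ref{as:pop}, $\E[S_iZ_i]=0$ and
$$
\E[S_i^2]=\pi_E\Var(X_i\mid G_i=E)+\pi_E\pi_O\Var(\gamma Z_i\mid G_i=O).
$$
\end{lemma}

\noindent\textbf{Proof}: By randomization, the first term of $S_i$ has mean zero given $(D_i,Z_i)$. It is therefore orthogonal to $Z_i$ and to the second term. In the second term, $D_i-\pi_O$ is independent of $Z_i$ and has mean $0$ and variance $\pi_E\pi_O$. That term is therefore orthogonal to $Z_i$ and has second moment $\pi_E\pi_O\Var(\gamma Z_i\mid G_i=O)$. Adding the two second moments gives the formula. \hfill$\square$

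\subsection{GMM}

Let $b_2=\beta_2+\E[Z_iU_i]/\E[Z_i^2]$. Gui's residual and his three instruments are
$$
\epsilon_i=Y_i-\beta_1X_i-b_2Z_i,\qquad
B_i=\big((1-D_i)X_i,\ (1-D_i)Z_i,\ D_iZ_i\big)'.
$$
Thus $\epsilon_i$ is the residual from projecting $U_i$ on $Z_i$. It is orthogonal to $Z_i$ within each group by Assumption \ref{as:pop}, and to $X_i$ within the experimental group by randomization. Hence $\E[B_i\epsilon_i]=0$.

Write $\E_N$ for the average over the $N$ units. Given a symmetric non-negative definite weight $\widehat W$, the GMM estimator of $(\beta_1,b_2)$ minimizes
\begin{equation}\label{eq:gmm}
\E_N[B_i(Y_i-\beta X_i-bZ_i)]'\;\widehat W\;\E_N[B_i(Y_i-\beta X_i-bZ_i)]
\end{equation}
over $(\beta,b)$. It is \emph{efficient} if $\widehat W\to_p\Omega^{-1}$, where $\Omega=\E[\epsilon_i^2B_iB_i']$.

\section{Efficiency Gain}

Gui's second assumption concerns the residuals. Bold letters stack the units, and $\mathbf X_E$ stacks only the experimental treatments.

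\begin{assumption}[Spherical Residuals]\label{as:hom}
$\E[\boldsymbol\epsilon\boldsymbol\epsilon'\mid\mathbf X_E,\mathbf Z,\mathbf G]=\sigma^2I$, with $\sigma^2>0$.
\end{assumption}

Because $B_i$ is a function of the conditioning variables, $\Omega=\sigma^2\E[B_iB_i']$. This matrix is finite, and it is invertible because the three instruments are nonzero and mutually orthogonal.

\begin{theorem}[Gui]\label{thm:main}
Under Assumptions \ref{as:pop} and \ref{as:hom}, every efficient GMM estimator satisfies
$$
\sqrt{n_E}\,\big(\widehat\beta_1^{GMM}-\beta_1\big)\to_d
\mathcal N\!\left(0,\ \frac{\sigma^2}{\Var(X_i\mid G_i=E)+\pi_O\Var(\gamma Z_i\mid G_i=O)}\right).
$$
\end{theorem}

Appendix \ref{app:main} proves the theorem by showing that the asymptotic variance is $\sigma^2/(N\E[S_i^2])$. In other words, the combined data are as informative for GMM as an experiment that assigns the treatment $S_i$ to all $N$ units.

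The experiment-only estimator is the case $\pi_O=0$.\footnote{In this case the third instrument is dropped and $S_i=X_i$. The proof is otherwise the same.} If $X_i$ has the same variance in both groups, adding the observational data thus divides the variance of the estimator by $1+\pi_OR^2$, where $R^2=\Var(\gamma Z_i\mid G_i=O)/\Var(X_i\mid G_i=O)\le1$. This is Gui's bound of $50\%$ on the reduction.

The same instrument also confirms that no other weight does better. This special case of Hansen's optimality result is not used in the proof of the theorem; I verify it in Appendix \ref{app:opt}.

\begin{lemma}\label{lem:opt}
Under Assumptions \ref{as:pop} and \ref{as:hom}, suppose that $\widehat W\to_pW$ and that the population version of \eqref{eq:gmm} with weight $W$ has a unique minimizer. Then the asymptotic variance of the resulting estimator of $\beta_1$ is at least that in Theorem \ref{thm:main}.
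\end{lemma}

\section{Extensions}

\emph{Several treatments and covariates.} Let $X_i$ and $Z_i$ be vectors, let $\gamma$ be a matrix, and let $\Var(X_i\mid G_i=E)$ and $\Var(Z_i)$ be positive definite. Equation \eqref{eq:split} and the definition of $S_i$ are unchanged. Lemma \ref{lem:S} and Appendix \ref{app:main} hold with outer products in place of products, and with $b_2+\pi_O\gamma'\beta_1$ as the relabeled nuisance parameter. The limiting covariance matrix is therefore $\sigma^2[\Var(X_i\mid G_i=E)+\pi_O\Var(\gamma Z_i\mid G_i=O)]^{-1}$.

\medskip\noindent
\emph{Fixed group sizes.} Suppose that the data are two independent i.i.d.\ samples with $n_g/N\to\pi_g$, and take expectations under the mixture with weights $(\pi_E,\pi_O)$. Since $B_i\epsilon_i$ has mean zero in each group, applying the limit theorems group by group gives the same limits as in Appendix \ref{app:main}.

\medskip\noindent
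\emph{Estimated means.} Centering at sample means changes each sample cross-moment in Appendix \ref{app:main} by products of two sample means. These products are $O_p(1/N)$ and do not affect the limit.

\section{Conclusion}

This paper derives the efficiency gain from imperfect instruments from a single decomposition of the treatment. A firm that randomly selects users for an experiment randomizes twice: once when it chooses the users, and once when it sets their treatment. An experiment-only analysis uses the second randomization. The additional term in Gui's formula is the contribution of the first.

\appendix
\section{Proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

I drop the unit subscript. Recenter the treatment by writing the model as $Y=A'\theta+\epsilon$, where
$$
A=(X-\pi_O\gamma Z,\ Z)',\qquad\theta=(\beta_1,\ b_2+\pi_O\gamma\beta_1)'.
$$
In \eqref{eq:gmm} this only relabels the nuisance parameter, so the first coordinate of the minimizer $\widehat\theta$ is still $\widehat\beta_1^{GMM}$.

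Let $H=(S,Z)'$. Both entries are linear combinations of the instruments, so $H=CB$ for a constant matrix $C$. By \eqref{eq:split}, $A-H=(DV,0)'$. This is orthogonal to $B$, because $D(1-D)=0$ and \eqref{eq:first} holds. Hence
$$
\E[AB']=\E[HB']=C\,\Omega/\sigma^2
\qquad\text{and}\qquad
C\,\E[BA']=\E[HH'].
$$
By the first identity and the law of large numbers, $\widehat C\equiv\sigma^2\E_N[AB']\,\widehat W\to_pC$. The first-order condition for \eqref{eq:gmm} is
$$
\widehat C\,\E_N[BA']\,\sqrt N(\widehat\theta-\theta)=\widehat C\,\sqrt N\,\E_N[B\epsilon],
$$
and $\sqrt N\,\E_N[B\epsilon]\to_d\mathcal N(0,\Omega)$ by the central limit theorem. By the second identity and $\E[SZ]=0$, the condition reads
$$
\left(\begin{bmatrix}\E[S^2]&0\\0&\E[Z^2]\end{bmatrix}+o_p(1)\right)\sqrt N(\widehat\theta-\theta)
=\sqrt N\begin{bmatrix}\E_N[S\epsilon]\\\E_N[Z\epsilon]\end{bmatrix}+o_p(1).
$$
The diagonal entries are positive, so the solution is unique with probability tending to one. Since $\E[S^2\epsilon^2]=\sigma^2\E[S^2]$ by Assumption \ref{as:hom}, Slutsky's theorem gives
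$$
\sqrt N\big(\widehat\beta_1^{GMM}-\beta_1\big)=\frac{\sqrt N\,\E_N[S\epsilon]}{\E[S^2]}+o_p(1)
\;\to_d\;\mathcal N\!\left(0,\frac{\sigma^2}{\E[S^2]}\right).
$$
The theorem follows from Lemma \ref{lem:S} and $n_E/N\to_p\pi_E$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:opt}}\label{app:opt}

Let $\Gamma=\E[BA']$. Uniqueness of the population minimizer means that $\Gamma'W\Gamma$ is invertible. The first-order condition then gives $\sqrt N(\widehat\beta_1-\beta_1)=\sqrt N\,\E_N[h\epsilon]+o_p(1)$, where $h$ is the first entry of $(\Gamma'W\Gamma)^{-1}\Gamma'WB$. By construction $\E[hA']=(1,0)$. Since $h$ is a linear combination of the instruments, it is orthogonal to $DV$, and so $\E[hS]=1$. By the Cauchy--Schwarz inequality, the limiting variance $\sigma^2\E[h^2]$ is at least $\sigma^2/\E[S^2]$. \hfill$\square$

\begin{thebibliography}{9}

\bibitem[Borusyak and Hull(2023)]{bh23}
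Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. \emph{Econometrica}, 91(6):2155--2185.

\bibitem[Borusyak and Hull(2026)]{bh26}
Borusyak, K. and Hull, P. (2026). Optimal formula instruments. cemmap working paper CWP03/26.

\bibitem[Dunn and Bentall(2007)]{dunn}
Dunn, G. and Bentall, R. (2007). Modelling treatment-effect heterogeneity in randomized controlled trials of complex interventions (psychological treatments). \emph{Statistics in Medicine}, 26:4719--4745.

\bibitem[Frisch and Waugh(1933)]{fw}
Frisch, R. and Waugh, F. V. (1933). Partial time regressions as compared with individual trends. \emph{Econometrica}, 1(4):387--401.

\bibitem[Gui(2024)]{gui}
Gui, G. Z. (2024). Combining observational and experimental data to improve efficiency using imperfect instruments. \emph{Marketing Science}, doi:10.1287/mksc.2020.0435. Numbering follows the September 2023 version of arXiv:2010.05117.

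\bibitem[Hansen(1982)]{hansen}
Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50(4):1029--1054.

\bibitem[Small(2011)]{small}
Small, D. S. (2011). Mediation analysis without sequential ignorability: Using baseline covariates interacted with random assignment as instrumental variables. arXiv:1109.1070.

\bibitem[Ten Have et~al.(2007)]{tenhave}
Ten Have, T. R., Joffe, M. M., Lynch, K. G., Brown, G. K., Maisto, S. A., and Beck, A. T. (2007). Causal mediation analyses with rank preserving models. \emph{Biometrics}, 63:926--934.

\bibitem[Wooldridge(2010)]{wooldridge}
Wooldridge, J. M. (2010). \emph{Econometric Analysis of Cross Section and Panel Data}. MIT Press, second edition.

\end{thebibliography}

\end{document}
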